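\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\n}{\underline{n}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{On the Attainable Values of Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what agents can agree on if each stores only its current opinion and opinions are only averaged in pairs. On every connected graph and along every fair schedule, time-dependent pairwise averaging maps can follow any smooth averaging flow with positive weights, even if these weights depend on all opinions. One sequence of maps serves all initial profiles in a compact set, and the error tends to zero. Consequently, every weighted mean with continuous, uniformly positive weights that is monotone under common shifts is an exact consensus value. Among monotone functions of scalar opinions this gives a necessary and sufficient condition. We also classify, in dimension at least two, the consensus values that do not depend on the schedule. Unless the graph is a path, they are the weighted arithmetic means in projective coordinates.
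\end{abstract}

\section{Introduction}
This note is about consensus protocols in which each agent holds one opinion and repeatedly replaces it by an average of the opinions it sees. Such protocols are used in distributed computation, coordination and gossip \cite{Blondel,Moreau,Boyd}. General conditions for their convergence are due to Moreau \cite{Moreau}, Krause \cite{Krause}, and Lorenz and Lorenz \cite{LL}. The last of these works sets the communication topology aside and lets every update depend on the whole profile. It shows that the consensus value is a continuous function of the initial profile, and it observes that this function changes with the switching sequence. Three questions remain. What is lost when averaging has to be local? Which functions occur as consensus values? Which of them are unaffected by the switching?

One might expect local averaging to reach few functions. An agent sees one partner at a time and overwrites its only datum, and no loss of convex hull can be recovered. Indeed, the standard constructions rest on a conserved sum or on comparisons \cite{Bauso,Cortes}. General functions have been reached by letting the agents store further data \cite{SH}.

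We prove that pairwise averaging on any connected graph reproduces the limit of every smooth centralized averaging flow with positive weights. It follows that a large class of means can be computed exactly, with no additive structure required. The agents pass information through tiny averaging steps, and the error of each stage is removed in the next one. We then show that almost all of this freedom disappears if the same maps have to work under every schedule.

The results are stated in Section~\ref{sec:results} and related to earlier work in Section~\ref{sec:comparison}. Section~\ref{sec:examples} illustrates their scope and their limits. The proofs are in Appendix~\ref{app:proofs}.

\section{Realization results}
\label{sec:results}
Let $S\subset\R^d$ be compact and convex with nonempty interior. The agents $\n=\{1,\dots,n\}$, $n\geq2$, are the vertices of a connected undirected graph $G$. A \emph{profile} $x=(x^1,\dots,x^n)$ is an element of $X=(\R^d)^n$. It has centroid $\bar x$ and diameter $\diam x=\max_{i,j}|x^i-x^j|$, and it is a \emph{consensus} if $\diam x=0$. For $c\in\R^d$ we put $x+c=(x^1+c,\dots,x^n+c)$. We study
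\begin{equation}
x(t+1)=f_t(x(t)),\qquad x(0)\in K:=S^n. \label{eq:sys}
\end{equation}

\begin{defn}
A \emph{gossip map} on the pair $\{i,j\}$ is a map $f:K\to K$ which leaves the other agents unchanged and satisfies
\begin{align*}
f^i(x)&=x^i+u(x^i,x^j)\,(x^j-x^i),\\
f^j(x)&=x^j+v(x^i,x^j)\,(x^i-x^j)
\end{align*}
with continuous weights $u,v:S^2\to[0,1]$. It is \emph{strict} if $0<u,v<1$.
\end{defn}

A \emph{schedule} is a sequence $(e_t)_{t\geq0}$ of edges of $G$ and pauses. It is \emph{fair} if every edge occurs infinitely often. A \emph{protocol} along a fair schedule is a sequence of strict gossip maps $f_t$ on the edges $e_t$, with $f_t=\mathrm{id}$ at pauses. It \emph{computes} $\gamma:K\to S$ if $x^i(t)\to\gamma(x(0))$ for all $i\in\n$ and $x(0)\in K$. There are two simple necessary conditions.

\begin{lem}\label{lem:necessary}
If a protocol computes $\gamma$, then the convergence is uniform on $K$ and $\gamma$ is continuous. Moreover, there is $\beta>0$ such that every $\gamma(x)$ is a convex combination of $x^1,\dots,x^n$ with all weights at least $\beta$.
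\end{lem}

We compare protocols with the \emph{averaging flow}
\begin{equation}
\dot z^i(s)=\sum_{j\neq i}a_{ij}(s,z(s))\,\bigl(z^j(s)-z^i(s)\bigr), \label{eq:flow}
\end{equation}
in which every agent listens to every other one with a weight that depends on the whole profile. Smooth means $C^\infty$. Piecewise smooth means smooth, jointly in all variables, on each closed interval of a locally finite partition of the time axis. Our main theorem is the following.

\begin{thm}\label{thm:shadow}
Let the weights $a_{ij}:[0,\infty)\times X\to(0,\infty)$ be piecewise smooth and let $\eta_1,\eta_2,\ldots>0$. Along every fair schedule there are a protocol of smooth injective maps and times $t_1<t_2<\dots$ such that the solutions of \eqref{eq:sys} and \eqref{eq:flow} satisfy
\[
|x^i(t_k)-z^i(k)|\leq\eta_k\diam x(0)
\]
for all $k\geq1$, all $i\in\n$ and all $x(0)=z(0)\in K$.
\end{thm}

The flow need not be stable and need not reach consensus. If $\eta_k\to0$, the convex hulls of $x(t)$ and $z(s)$ decrease to the same set. The protocol then reaches consensus from the same initial profiles as the flow, and at the same point. To use this, we need means that are limits of flows.

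\begin{defn}
A function $\gamma:K\to S$ is a \emph{weighted mean} if $\gamma(x)=\sum_ip_i(x)x^i$, where the weights $p_i$ sum to one, are bounded below by a positive constant, and are continuous outside the set of consensus profiles. It is \emph{shift-monotone} if
\[
\ip{\gamma(x+c)-\gamma(x)}{c}\geq0\quad\text{whenever }x,\ x+c\in K.
\]
\end{defn}

Every mean with $\gamma(x+c)=\gamma(x)+c$ is shift-monotone. For $d=1$, so is every mean that is nondecreasing in each opinion.

\begin{thm}\label{thm:means}
On every connected graph and along every fair schedule, every shift-monotone weighted mean is computed by a protocol of smooth injective maps.
\end{thm}

For scalar opinions this is a converse of Lemma~\ref{lem:necessary}.

\begin{cor}\label{cor:scalar}
Let $d=1$, fix a fair schedule, and let $\gamma:K\to S$ be nondecreasing in each variable, or merely shift-monotone. Some protocol computes $\gamma$ if and only if $\gamma$ is continuous and there is $\beta>0$ such that for all $x\in K$
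\begin{equation}
\min_ix^i+\beta\diam x\leq\gamma(x)\leq\max_ix^i-\beta\diam x. \label{eq:margin}
\end{equation}
\end{cor}

The maps in Theorem~\ref{thm:means} are designed for a known schedule. This knowledge can be replaced by counters. Give each agent the list of the steps in which it takes part, and a pointer to the first step it has not executed. When two agents meet, let them act only if both pointers show the same step. Under any fair schedule the earliest pending step is eventually executed, and each agent runs through the same values as before. The pointers contain no information about the opinions.

Without counters the situation is very different, even if the agents share a clock. A \emph{rule} assigns a strict gossip map $f_{e,t}$ to each edge $e$ and time $t$. It yields the protocol $f_t=f_{e_t,t}$ along every fair schedule. We call $\gamma$ \emph{schedule-independent} if there is a rule all of whose protocols compute $\gamma$.

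\begin{thm}\label{thm:rigid}
Let $d\geq2$ and $n\geq3$.
\begin{enumerate}
\item If $G$ is not a path, then $\gamma$ is schedule-independent if and only if there are constants $\pi_i>0$ and an affine function $\ell$, positive on $S$, with
\begin{equation}
\gamma(x)=\sum_i\frac{\pi_i}{\ell(x^i)}\,x^i\Big/\sum_i\frac{\pi_i}{\ell(x^i)}. \label{eq:proj}
\end{equation}
\item If $G$ is a path, then $\gamma$ is schedule-independent if and only if $\gamma(x)=\sum_ip_ix^i/\sum_ip_i$ with positive weights given by
\begin{equation}
p_i\,\ell_{ij}(x^i)=p_j\,\ell_{ji}(x^j)\quad\text{for all edges }\{i,j\}, \label{eq:ratios}
\end{equation}
where the $\ell_{ij}$ are affine, positive on $S$, and satisfy
\begin{equation}
\ell_{ij}+\ell_{ji}=\alpha_{ijk}\,\ell_{jk} \label{eq:compat}
\end{equation}
with constants $\alpha_{ijk}$ for all distinct edges $\{i,j\}$, $\{j,k\}$.
\end{enumerate}
\end{thm}

No differentiability, monotonicity or symmetry is assumed here. Still, only rational functions with finitely many parameters remain.

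\section{Comparison with earlier work on consensus values}
\label{sec:comparison}
Lorenz and Lorenz \cite{LL} prove convergence to consensus for equicontinuous and equiproper families of averaging maps. These hypotheses do not exclude any mean in Theorem~\ref{thm:means}. To see this, let $D_t$ be the maximum of $\diam x(t)$ over $x(0)\in K$, so that $D_t\to0$. Change the weights of $f_t$ for $|x^i-x^j|>D_t$, keeping them continuous and strict, so that they equal $\frac12$ beyond $2D_t$. No solution is affected. For a periodic schedule, the compositions over $n$ consecutive periods are now proper and converge uniformly to a positive linear map. Hence they are equicontinuous and equiproper.

Bauso, Giarr\'e and Pesenti \cite{Bauso} and Cort\'es \cite{Cortes} design distributed algorithms that conserve the desired function along the trajectories. Weighted power means are the main examples. Our protocols need not conserve $\gamma$. Order statistics such as the median violate \eqref{eq:margin}, but they can be obtained with non-strict exchanges from a sorting network. Sundaram and Hadjicostis \cite{SH} compute arbitrary functions by having the agents record their observations and recover the initial profile from them.

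The closest precedents of Theorem~\ref{thm:shadow} come from geometric control. Costello and Egerstedt \cite{CE} realize linear maps of positive determinant by local time-varying weights. Michalowsky, Gharesifard and Ebenbauer \cite{MGE} approximate nonlocal vector fields through Lie brackets of local ones. Both use gains of either sign, so that motions can be reversed. Averaging does not allow this. In our proof only a phase, the position of an agent modulo a small length, is ever restored.

The proof borrows four classical ideas. Communication through the state goes back to Witsenhausen \cite{Wits}. The shifted families of cells are modeled on Kolmogorov's superposition theorem \cite{Kolm}. The code for the cells is Klein's ping-pong construction. Absorbing the error of one stage in a strict inequality at the next follows Nash \cite{Nash}. The result is an existence theorem: the weights oscillate on fine scales, and we claim no useful rate of convergence.

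For linear gossip, independence of the schedule was studied by Chen, Belabbas and Liu \cite{CBL}. Theorem~\ref{thm:rigid} treats all continuous weights. It fails for $d=1$, where gossip can conserve $\sum_i\phi_i(x^i)$ for arbitrary smooth $\phi_i$ with $\phi_i'>0$. That case belongs to the theory of separable functions \cite{Gorman}. Our proof starts by intersecting two segments in a triangle, an argument familiar from axiomatic treatments of weighted averages \cite{BGSS}.

\section{Examples and Counterexamples}
\label{sec:examples}
The first three examples apply the realization results. The last two concern the hypotheses.

\begin{ex}[Robust estimation]
For $\delta>0$ let $\gamma(x)$ minimize $c\mapsto\sum_i(\delta^2+|x^i-c|^2)^{1/2}$. This smoothed geometric median commutes with shifts. Setting the gradient to zero shows that it is a weighted mean with $p_i$ proportional to $(\delta^2+|x^i-\gamma(x)|^2)^{-1/2}$. So the agents can solve this optimization problem exactly, although each of them overwrites its data point at its first meeting.
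\end{ex}

\begin{ex}[Scalar means]
Let $d=1$ and let $\gamma$ be any $C^1$ function on $K$ with positive partial derivatives and $\gamma(c,\dots,c)=c$. Then \eqref{eq:margin} holds with $\beta$ the minimum of the partial derivatives, and Corollary~\ref{cor:scalar} applies. An instance is $\sqrt{(x^1x^2+x^2x^3+x^1x^3)/3}$ on $[1,2]^3$.
\end{ex}

\begin{ex}[The schedule matters]
Let $d\geq2$, $n\geq3$, $\xi\neq0$, and take $p_i$ proportional to $\exp\ip{\xi}{x^i}$. This mean commutes with shifts, so each fair schedule has a protocol for it. It is not a rational function, so no rule computes it under all fair schedules.
\end{ex}

\begin{ex}[Paths are exceptional]
On the path with edges $\{1,2\}$, $\{2,3\}$ take any positive affine functions $\ell_{12}=\ell$ and $\ell_{32}=\ell'$. Then \eqref{eq:compat} holds with $\ell_{21}=(\ell+2\ell')/3$ and $\ell_{23}=(2\ell+\ell')/3$. The weights are
\[
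p_1:p_2:p_3=\frac{(\ell+2\ell')(x^2)}{\ell(x^1)}:3:\frac{(2\ell+\ell')(x^2)}{\ell'(x^3)}.
\]
They have the form \eqref{eq:proj} only if $\ell$ and $\ell'$ are proportional.
\end{ex}

\begin{ex}[Shift-monotonicity cannot be omitted]
Let $d=1$, let $x_*$ be an interior point of $K$ that is not a consensus, and put
\[
\gamma(x)=\bar x+\max\{0,\ \delta-2\max_i|x^i-x_*^i|\}.
\]
For small $\delta>0$ this satisfies \eqref{eq:margin}, so it is a weighted mean by the proof of Corollary~\ref{cor:scalar}. It has a strict local maximum at $x_*$. If all $f_t$ are injective, then $x(0)\mapsto x(t)$ is open on the interior of $K$, and $x^1(t)$ has no local maximum there. Hence $x^1(t)$ cannot converge uniformly to $\gamma$. We do not know which further means become computable with non-injective maps.
\end{ex}

\appendices
\section{Proofs}
\label{app:proofs}
We write profiles as $n\times d$ matrices and $\one$ for the column of $n$ ones. For $n\times n$ matrices, $\norm{\cdot}$ is the maximal absolute row sum. The matrix $N_{ij}$ has entry $1$ at $(i,j)$, entry $-1$ at $(i,i)$ and zeros elsewhere. A gossip map is thus $x\mapsto(I+uN_{ij}+vN_{ji})x$.

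\begin{IEEEproof}[Proof of Lemma~\ref{lem:necessary}]
The diameter of $x(t)$ is continuous in $x(0)$ and decreases to zero. By Dini's theorem it does so uniformly. Since $\gamma(x(0))$ lies in the convex hull of $x(t)$, the first two claims follow. Next, $x(t)=A_t(x(0))x(0)$, where $A_t$ is a product of continuous stochastic matrices. Each factor is positive on the diagonal and on its active edge. By fairness and connectedness some $A_t$ is positive on all of $K$. Its minimal entry on $K$ serves as $\beta$.
\end{IEEEproof}

Uniform approximation would not suffice for Theorem~\ref{thm:shadow}, because errors must be undone later. We therefore measure an error by the effort needed to undo it.

A \emph{move} is a smooth map $P$ from $X$ to the invertible $n\times n$ matrices such that $P(x)\one=\one$ and $\hat P(x):=P(x)x$ is a diffeomorphism of $X$. Moves form a group under
\[
(P*Q)(x)=P(\hat Q(x))\,Q(x).
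\]
A move is \emph{stochastic} if all its values are stochastic matrices; then $\hat P(K)\subset K$. A \emph{gossip move} is a move $I+uN_{ij}+vN_{ji}$ with $u,v\in[0,1]$ depending only on $(x^i,x^j)$. Here $\{i,j\}$ need not be an edge of $G$.

A \emph{path} is a piecewise smooth family $(P_s)_{s\in[0,1]}$ of moves whose restriction to $K$ is continuous in $s$. Its \emph{generator} is the matrix $\dot P_s(x)P_s(x)^{-1}$, which has zero row sums. Its \emph{speed} is the supremum of the norm of the generator over $[0,1]\times K$. Let $\rho(P,Q)\in[0,\infty]$ be the infimum of the speeds of all paths whose ends agree on $K$ with $P$ and $Q$. Reversing paths shows that $\rho$ is symmetric. Concatenating them, with durations proportional to their speeds, gives the triangle inequality.

\begin{lem}\label{lem:rho}
Let $P,W$ be moves and $Q,R$ stochastic moves.
\begin{enumerate}
\item $\norm{P-Q}\leq e^{\rho(P,Q)}-1$ on $K$.
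\item $\rho(P*R,Q*R)\leq\rho(P,Q)$.
\item If $\rho(P,Q)<1$, then $\rho(W*P,W*Q)\leq C_W\rho(P,Q)$. The constant depends only on bounds for $W(y)$, $W(y)^{-1}$ and $DW(y)$ on a fixed bounded set.
\item If $\norm{P-I},\norm{Q-I}\leq\frac12$ and all convex combinations of $P$ and $Q$ are moves, then $\rho(P,Q)\leq2\max_K\norm{P-Q}$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Part 1 is Gronwall's inequality. For part 2, the generator of $P_s*R$ at $x\in K$ is that of $P_s$ at $\hat R(x)\in K$. For part 3, take a path from $Q$ with speed less than one and generator $B$. The points $y=\hat P_s(x)$, $x\in K$, stay in a fixed bounded set, and $W*P_s$ has the generator
\begin{equation}
\bigl(DW(y)[By]+W(y)B\bigr)W(y)^{-1}. \label{eq:push}
\end{equation}
For part 4 use the straight path, along which $\norm{P_s(x)^{-1}}\leq2$.
\end{IEEEproof}

Let $F_r,P_r$ be stochastic moves with $\rho(F_r,P_r)<1$. Exchanging one factor at a time and using parts 2 and 3, we obtain
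\begin{equation}
\rho(F_q*\dots*F_1,\,P_q*\dots*P_1)\leq\sum_{r=1}^qC_{W_r}\,\rho(F_r,P_r), \label{eq:tele}
\end{equation}
where $W_r=P_q*\dots*P_{r+1}$. The constants do not involve the $F_r$.

The next lemma is the core of the proof. It imitates one step whose weight depends on all agents.

\begin{lem}\label{lem:key}
For every $\Lambda>0$ there are $\tau_0,C>0$ with the following property. Let $a:X\to[0,\Lambda]$ be smooth, $\Lambda$-Lipschitz and zero outside the ball of radius $\Lambda$. Let $i\neq j$ and $0<\tau\leq\tau_0$. Then some product $F$ of gossip moves satisfies
\[
\rho(F,\,I+\tau aN_{ij})\leq C\tau^2.
\]
\end{lem}

\begin{IEEEproof}
The agents in $\n'=\n\setminus\{i,j\}$ will write their approximate positions into a phase of agent $j$. Agent $i$ reads the phase and moves, and then the phase is restored. This is repeated in many rounds, arranged so that for each profile only a few rounds fail. Put $L=\lceil1/\tau\rceil$. Constants in $O(\cdot)$ depend only on $\Lambda,n,d,S$.

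\emph{1) Cells.} Choose unit vectors $\xi_1,\dots,\xi_L\in\R^d$ of which any $d$ are linearly independent. For $1\leq\nu\leq L$ let the \emph{wall} $V_\nu$ consist of the sphere $|z|=(L+\nu)/L^2$ and of those points outside it which are orthogonal to $\xi_\nu$ or have a coordinate in $\nu/L^2+\Z/L$. The walls are closed, and no point lies in more than $1+(d-1)+d=2d$ of them. By compactness there is $\mu\in(0,1/L)$ such that each point of $S-S$ has distance at least $2\mu$ from all but at most $2d$ walls.

Consider the compact set of points with distance at most $\mu$ from $S-S$ and at least $\mu$ from $V_\nu$. Its part inside the sphere is the \emph{central cell}. Divide the rest according to the cubes of the grid and the two sides of $\xi_\nu^\perp$. We obtain finitely many disjoint compact \emph{$\nu$-cells} of diameter $O(\tau)$. Fix a point $z_c$ in each cell $c$.

\emph{2) A code.} Fix $\nu$. In the circle $\T=\R/\Z$ take closed arcs $D\subset\operatorname{int}D'$, $D'\neq\T$, where $\T\setminus D$ has length $1/L$. For $k\in\n'$ and noncentral cells $c$ choose pairwise disjoint closed arcs $D_{k,c}\subset D'\setminus D$, and orientation-preserving diffeomorphisms $g_{k,c}$ of $\T$ with $g_{k,c}(D')\subset D_{k,c}$. For the central cell put $g_{k,c}=\mathrm{id}$.

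For a list of cells $w=(c_k)_{k\in\n'}$ let $g_w$ be the composition of the $g_{k,c_k}$, applied in increasing order of $k$. The arcs $g_w(D)$ are pairwise disjoint. Indeed, a point of $g_w(D)$ lies in $D$ exactly if all $c_k$ are central. Otherwise the arc $D_{k,c}$ containing it identifies the last nontrivial map, and we can invert that map and repeat. Choose smooth $\psi_w:\T\to[0,1]$ with disjoint supports and $\psi_w=1$ on $g_w(D)$. Define
\[
\chi(x^i,x^j,\theta)=\sum_w\psi_w(\theta)\,a(x_w),
\]
where the profile $x_w$ has the entries $x^i$, $x^j$, and $x^j+z_{c_k}$ for $k\in\n'$. Then $0\leq\chi\leq\Lambda$. Also $\chi$ is $\Lambda$-Lipschitz in $x^i$ and vanishes unless $|x^i|,|x^j|\leq\Lambda$.

\emph{3) The moves.} For each noncentral cell take a smooth cutoff $\zeta_c:\R^d\to[0,1]$ equal to one on $c$. Choose the supports compact, disjoint from each other and from the central cell, and strictly on the same side of $\xi_\nu^\perp$ as $c$. Lift $g_{k,c}^{\pm1}$ to maps $\tilde g^\pm_{k,c}:\R\to\R$. By adding integers we arrange that $\tilde g^\pm_{k,c}(\theta)-\theta$ always has the sign that $\ip{\xi_\nu}{z}$ has on $c$. Then
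\[
h_k^\pm(z,\theta)=\sum_c\zeta_c(z)\,\frac{\tilde g^\pm_{k,c}(\theta)-\theta}{\ip{\xi_\nu}{z}}
\]
is smooth, compactly supported and \emph{nonnegative} on $\R^d\times\T$.

Let $\eps>0$. In round $(\nu,m)$, $1\leq m\leq L$, the \emph{phase} is
\[
\theta=\ip{\xi_\nu}{x^j}/\eps+m/L\in\T,
\]
always evaluated at the current $x^j$. We use the \emph{signals}
\[
I+\eps\,h_k^\pm(x^k-x^j,\theta)\,N_{jk}
\]
and the \emph{action}
\[
I+\tau L^{-2}\,\chi(x^i,x^j,\theta)\,N_{ij}.
\]
If $x^k-x^j$ lies in a cell $c$, a signal changes the phase to exactly $g_{k,c}^{\pm1}(\theta)$.

These are gossip moves. For small $\tau_0$, the action changes $x^i$ by a term whose derivative in $x^i$ is $O(\tau/L^2)$. For a signal, multiply the weight by any $s\in[0,1]$ and fix $x^k$. The derivative in $x^j$ differs from $I_d+s\,\partial_\theta h_k^\pm\,z\xi_\nu^{\mathsf T}$, $z=x^k-x^j$, by a term that tends uniformly to zero with $\eps$. The latter matrix has determinant
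\[
1+s\sum_c\zeta_c(z)\bigl((\tilde g_{k,c}^\pm)'(\theta)-1\bigr),
\]
which has a positive lower bound. For small $\eps$ the map of $x^j$ is therefore a local diffeomorphism of $\R^d$. It is the identity outside a compact set, so it is proper and hence a diffeomorphism.

A round consists of the signals $+$ in increasing order of $k$, the action, and the signals $-$ in decreasing order of $k$. Let $F$ be the product of the $L^2$ rounds $(\nu,m)$ in lexicographic order. We fix $\eps$ last, so small that the maximal weights of all signals sum to at most $\min\{\tau^2,\mu/\diam S\}$.

\emph{4) The effect of $F$.} Start from $x\in K$. The agents in $\n'$ never move. Agent $j$ moves by at most $\mu$ in total, and agent $i$ by $O(\tau)$. Call $\nu$ \emph{good} if all initial differences $x^k-x^j$, $k\in\n'$, have distance at least $2\mu$ from $V_\nu$. At most $2dn$ indices are not good.

For good $\nu$, each difference stays in one $\nu$-cell throughout. Let $w$ be the list of these cells. Every round $(\nu,m)$ then restores $\ip{\xi_\nu}{x^j}/\eps$ modulo one. Hence these $L$ rounds start with equally spaced phases, of which at most one lies outside $D$. In all the others the action finds the phase in $g_w(D)$, and so $\chi=a(x)+O(\tau)$.

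At most $(2dn+1)L$ rounds remain, and in them $0\leq\chi\leq\Lambda$. The weights of all actions therefore sum to $\tau a(x)+O(\tau^2)$. Multiplying the matrices gives
\begin{equation}
F(x)=I+\tau a(x)N_{ij}+O(\tau^2)\qquad(x\in K). \label{eq:effect}
\end{equation}

\emph{5) The distance.} Let $J$ be the product of the signals alone. Let $\tilde F$ have row $i$ of $F$ and the other rows of $I$. Signals do not involve agent $i$, and actions move no other agent. Thus $J$ does not depend on $x^i$, its row and column $i$ are those of $I$, and its other rows are those of $F$. It follows that $F=J*\tilde F$, and $\tilde F$ is a stochastic move. Removing the signals one at a time, parts 2 and 4 of Lemma~\ref{lem:rho} give $\rho(F,\tilde F)\leq4\tau^2$.

Both $\tilde F$ and $I+\tau aN_{ij}$ equal $I+O(\tau)$ on $X$ and change only $x^i$. For both, the derivative of the new $x^i$ with respect to the old $x^i$ is $I_d+O(\tau)$ on $X$. For $\tilde F$ this holds because no phase depends on $x^i$. So all their convex combinations are moves. By \eqref{eq:effect} and part 4 of Lemma~\ref{lem:rho}, their distance is $O(\tau^2)$.
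\end{IEEEproof}

Let $B_s=\sum_{i\neq j}a_{ij}(s,\cdot)N_{ij}$ have nonnegative, piecewise smooth weights which vanish outside a compact subset of $X$. Its \emph{flow} consists of the stochastic moves $\Phi_{s,s'}$, $s\leq s'$, defined by
\[
\partial_{s'}\Phi_{s,s'}(x)=B_{s'}(\hat\Phi_{s,s'}(x))\,\Phi_{s,s'}(x),\qquad\Phi_{s,s}=I.
\]
The maps $\hat\Phi_{s,s'}$ solve \eqref{eq:flow}, and $\Phi_{s',s''}*\Phi_{s,s'}=\Phi_{s,s''}$.

\begin{lem}\label{lem:dense}
Let such a flow, a fair schedule, a time $t$ and $\delta>0$ be given. Then there are $t'>t$ and strict gossip moves along $e_t,\dots,e_{t'-1}$ whose product $F$ satisfies $\rho(F,\Phi_{0,1})<\delta$.
\end{lem}

\begin{IEEEproof}
First we allow arbitrary gossip moves. By \eqref{eq:tele} we may assume that the weights are smooth. Let $\tau=1/q$ for a large integer $q$, and let $\Pi_s$ be the product of the moves $I+\tau a_{ij}(s,\cdot)N_{ij}$ in a fixed order. By Lemma~\ref{lem:key} and \eqref{eq:tele}, a product of gossip moves lies within distance $O(\tau^2)$ of $\Pi_s$, uniformly in $s$.

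Both $\Pi_s$ and $\Phi_{s,s+\tau}$ equal $I+\tau B_s+O(\tau^2)$, and their maps differ from the identity by $O(\tau)$ in $C^1(X)$. By part 4 of Lemma~\ref{lem:rho} their distance is $O(\tau^2)$ as well. Now apply \eqref{eq:tele} with $P_r=\Phi_{(r-1)\tau,r\tau}$. The constants of $W_r=\Phi_{r\tau,1}$ are uniformly bounded, so the total error is $O(\tau)$.

The swap along an edge, $u=v=1$, is a gossip move. Since $G$ is connected, every gossip move is conjugate by such swaps to a gossip move on an edge. By fairness we can insert identity moves so that the product follows the schedule from time $t$ on.

Finally, replace each factor $P$ on an edge $\{i,j\}$, including the inserted ones, by $(I+\lambda N_{ij}+\lambda N_{ji})*P$ with $0<\lambda<\frac12$. Its weights are $(1-\lambda)u+\lambda(1-v)$ and $(1-\lambda)v+\lambda(1-u)$. They lie in $(0,1)$, because $u+v\neq1$ for an invertible matrix. The product is smooth in $\lambda\in[0,\frac12)$, so its distance from the previous product tends to zero with $\lambda$.
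\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:shadow}]
Multiply the $a_{ij}$ by a compactly supported cutoff equal to one on $K$. This does not change the solutions starting in $K$. Let $B_s$ be the resulting matrix and $\Psi$ its flow.

\emph{1) Small errors can be absorbed.} We claim that for each $k\geq0$ there is $\delta_k>0$ with the following property. If $F$ is a stochastic move with $\rho(F,\Psi_{0,k})<\delta_k$, then
\begin{equation}
\Psi_{0,k+1}=\Phi_{0,1}*F\quad\text{on }K \label{eq:absorb}
\end{equation}
for some flow $\Phi$ as in Lemma~\ref{lem:dense}.

Take a path $R_s$ from $F$ to $\Psi_{0,k}$ with speed less than $\delta_k$. Then $W_s=\Psi_{k,k+s}*R_s$ is a path from $F$ to $\Psi_{0,k+1}$. By \eqref{eq:push} its generator at $x\in K$ is
\[
\Gamma_s(x)=B_{k+s}(\hat W_s(x))+O(\delta_k).
\]
By Gronwall's inequality, $\hat W_s(x)$ is within $O(\delta_k)$ of $\hat\Psi_{0,k+s}(x)\in K$. The constants depend on $\Psi$ and $k$ but not on $F$. The $a_{ij}$ have a positive lower bound on $[k,k+1]\times K$. For small $\delta_k$, all off-diagonal entries of $\Gamma_s$ are therefore positive on $K$.

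On each smooth piece define $B'_s(y)=\zeta(s,y)\,\Gamma_s(\hat W_s^{-1}(y))$. Here $\zeta\geq0$ is a compactly supported cutoff which equals one for $y\in\hat W_s(K)$ and vanishes wherever an off-diagonal entry is not positive. Let $\Phi$ be the flow of $B'$. For $x\in K$, both $W_s(x)$ and $(\Phi_{0,s}*F)(x)$ solve $\dot Y=B'_s(Yx)Y$ with $Y(0)=F(x)$. Uniqueness gives \eqref{eq:absorb}.

\emph{2) Induction.} Decrease the $\delta_k$ so that $e^{\delta_k}-1\leq\eta_k$ for $k\geq1$. Put $t_0=0$ and $F_0=I$. Suppose the first $t_k$ moves are chosen and their product satisfies $\rho(F_k,\Psi_{0,k})<\delta_k$. Take $\Phi$ from \eqref{eq:absorb} for $F_k$. Lemma~\ref{lem:dense} provides further moves, up to a time $t_{k+1}$, whose product $F'$ satisfies $\rho(F',\Phi_{0,1})<\delta_{k+1}$. For $F_{k+1}=F'*F_k$, part 2 of Lemma~\ref{lem:rho} gives $\rho(F_{k+1},\Psi_{0,k+1})<\delta_{k+1}$.

Thus $\norm{F_k-\Psi_{0,k}}\leq\eta_k$ on $K$ for all $k\geq1$. This matrix has zero row sums and maps $x(0)$ to $x(t_k)-z(k)$, which proves the estimate.
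\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:means}]
We construct a flow with positive weights and limit $\gamma$. Theorem~\ref{thm:shadow} with $\eta_k\to0$ then gives convergence to $\gamma$ along the times $t_k$. Since the convex hulls are nested, the whole sequence converges. Let $p_i\geq\beta>0$, and write $D_c$ for the derivative with respect to a common shift.

\emph{1) Smoothing.} Let $K'\subset K$ be a compact set without consensus profiles and let $\eps>0$. There are smooth weights $p'$ near $K$ with sum one such that on $K'$, for $\gamma'=\sum_ip_i'x^i$ and all $b\in\R^d$,
\begin{equation}
|p'-p|\leq\eps,\qquad\ip{D_c\gamma'\,b}{b}\geq-\eps|b|^2. \label{eq:smooth}
\end{equation}
To see this, assume $0\in\operatorname{int}S$ and replace $p(x)$ by $p(\lambda x)$, with $\lambda<1$ close to one. The corresponding mean $\gamma(\lambda x)/\lambda$ is shift-monotone on a neighborhood of $K$. Next replace $p(x)$ by $\int p(x+c)\varphi(c)\,dc$ with a narrow even mollifier $\varphi$ on $\R^d$. This turns the mean into $\int\gamma(x+c)\varphi(c)\,dc$, which is again shift-monotone. Now $p$ and $D_cp$ are continuous near $K'$. Mollifying in all variables approximates both uniformly on $K'$, and \eqref{eq:smooth} follows.

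\emph{2) A family of matrices.} Choose a smooth nonincreasing $\kappa:[0,\infty)\to(0,1]$ which equals one near zero, tends to zero at infinity, and satisfies $(\sigma\kappa(\sigma))'>0$. For instance, let $\sigma\kappa(\sigma)$ be concave, sublinear and equal to $\sigma$ near zero, with positive derivative. Put $\kappa_k(x)=\kappa(k|x-\bar x|)$, with the Euclidean norm on $X$, and $\beta_k=(1-2^{-k})\beta$. Let $p^{(k)}$ and $\gamma_k$ satisfy \eqref{eq:smooth} with $\eps=\eps_k$ on $K\cap\operatorname{supp}(1-\kappa_k)$. Define
\begin{gather*}
w_k=(1-\kappa_k)p^{(k)}+\kappa_k\beta_k\one,\qquad r_k=\kappa_k(1-n\beta_k)>0,\\
A_k=r_kI+\one w_k^{\mathsf T},
\end{gather*}
and interpolate linearly to obtain $w_s,r_s,A_s$ for $s\geq0$. Then $A_0=I$, $A_s\one=\one$, and $A_s$ is invertible. If $\eps_k\to0$, every row of $A_s(x)x$ tends to $\gamma(x)$.

With $p$ in place of $p^{(k)}$ and $p^{(k+1)}$, each entry of $w_{k+1}-w_k$ would be at least $(\beta_{k+1}-\beta_k)\min_K\kappa_{k+1}>0$. Hence we can choose $\eps_k\to0$ such that $\dot w_s>0$ on $K$ and $\eps_k<\min_K\kappa_k$.

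\emph{3) Injectivity.} Let $H_s(x)=A_s(x)x$. It sends the centered part $y=x-\bar x$ to $r_sy$. The factor $r_s$ depends only on $|y|$, and $|y|r_s$ has positive derivative in $|y|$. So $y\mapsto r_sy$ is injective with invertible derivative.

For fixed $y$, the centroid of $H_k(x)$ has shift derivative $\kappa_kI_d+(1-\kappa_k)D_c\gamma_k$. Its symmetric part is positive definite by \eqref{eq:smooth}, and this persists under interpolation. As $K$ is convex, the centroid of $H_s(x)$ is a strictly monotone function of $\bar x$. Therefore $H_s$ is injective on $K$ with invertible derivative.

\emph{4) The flow.} From $\dot A_s\one=0$ we get $\dot A_sA_s=r_s\dot A_s$. Thus $z(s)=H_s(x)$ satisfies $\dot z=r_s^{-1}\dot A_sz$. This is \eqref{eq:flow} with
\[
a_{ij}(s,H_s(x))=(\dot w_s(x))_j/r_s(x)>0.
\]
By step 3 and compactness, $(s,x)\mapsto(s,H_s(x))$ extends to a diffeomorphism from a neighborhood of $[k,k+1]\times K$ onto an open set. The formula therefore defines smooth positive weights near the image of $[k,k+1]\times K$. Joining them to the constant $1$ with a cutoff extends them to $[k,k+1]\times X$.
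\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:scalar}]
Necessity follows from Lemma~\ref{lem:necessary}. Conversely, \eqref{eq:margin} implies that $g=(\gamma(x)-\beta\bar x)/(1-\beta)$ lies strictly between $\min_ix^i$ and $\max_ix^i$ unless $x$ is a consensus. Let $q_i$ be proportional to
\[
\frac{(x^i-g)_+}{\sum_k(x^k-g)_+^2}+\frac{(g-x^i)_+}{\sum_k(g-x^k)_+^2},
\]
with sum one. Then $\sum_iq_ix^i=g$. Hence $\gamma$ is a weighted mean with $p_i=\beta/n+(1-\beta)q_i$, and Theorem~\ref{thm:means} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
We use the following known fact \cite{Blondel,Lorenz}: along a fair schedule on a connected graph, pairwise averaging with all weights in a fixed interval $[\beta,1-\beta]$, $\beta>0$, converges to consensus. Put $\Omega=\operatorname{int}S$. For $a\in\R^d$ write $\tilde a=(a,1)$, and regard affine functions of $a$ as linear functions of $\tilde a$. Let $\gamma$ be schedule-independent.

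\emph{1) Subgraphs.} Put $f_e=f_{e,0}$. Starting from $x$ with the edge $e$ leads to the same state at time one as starting from $f_e(x)$ with a pause. Hence $\gamma\circ f_e=\gamma$.

Let $H$ be a connected subgraph with vertex set $A$. Applying its maps $f_e$ periodically brings the agents of $A$ to a consensus value $\gamma_H(x_A)$. By Lemma~\ref{lem:necessary}, both $\gamma_H$ and $\gamma$ are continuous and have weights bounded below. By continuity, $\gamma(x)$ is unchanged if all opinions in $A$ are replaced by $\gamma_H(x_A)$. Since $\gamma$ has positive weights, $\gamma_H(x_A)$ is therefore the only $c\in S$ with $\gamma(x_A,c,\dots,c)=c$. It follows that $\gamma_H$ is invariant under each $f_e$ with $e$ in $H$.

For a single edge $\{i,j\}$ with opinions $a\neq b$, write this value as
\[
m_{ij}(a,b)=\frac{r_{ij}(a,b)\,a+b}{r_{ij}(a,b)+1}.
\]
The ratio $r_{ij}(a,b)=1/r_{ji}(b,a)$ is continuous and bounded away from $0$ and $\infty$. To \emph{merge} an edge means to replace both opinions by $m_{ij}$. Merging preserves $\gamma$, and it preserves $\gamma_H$ if the edge belongs to $H$. By the intermediate value theorem along rays, $m_{ij}(\Omega,b)$ is a neighborhood of $b\in\Omega$.

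\emph{2) The ratios factor.} Let $H$ consist of distinct edges $\{i,j\}$, $\{j,k\}$, with opinions $a,b,c\in\Omega$ at $i,j,k$. For $m\neq c$ write $\gamma_H(m,m,c)=(qm+c)/(q+1)$ with a continuous $q=q(m,c)>0$. Now let $m=m_{ij}(a,b)$. The point $\gamma_H(a,b,c)$ equals $\gamma_H(m,m,c)$, and it also lies between $a$ and $m_{kj}(c,b)$. If $a,b,c$ are affinely independent, comparing the weights of $b$ and $c$ gives
\begin{equation}
1+r_{ij}(a,b)=q(m,c)\,r_{kj}(c,b). \label{eq:ceva}
\end{equation}
Since $d\geq2$, this extends by continuity to all $a\neq b$ and $c\notin\{b,m\}$.

Fix $c,c'\in\Omega$. For $b\notin\{c,c'\}$ and all $m$ near $b$, \eqref{eq:ceva} yields
\[
q(m,c)/q(m,c')=r_{kj}(c',b)/r_{kj}(c,b).
\]
The left side is thus locally constant on the connected set $\Omega\setminus\{c,c'\}$. So it is constant, and the right side does not depend on $b$. Consequently
\[
r_{kj}(c,b)=\ell_{jk}(b)/\ell_{kj}(c),\qquad q(m,c)=M(m)\,\ell_{kj}(c)
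\]
with positive continuous functions $\ell_{jk},\ell_{kj},M$ on $\Omega$. Every edge lies in such a subgraph $H$, so we can fix a factorization for each edge. Since $(1+r_{ij})\tilde m=r_{ij}\tilde a+\tilde b$, equation \eqref{eq:ceva} becomes
\begin{equation}
\ell_{jk}(b)\,M(m)\,\tilde m=\frac{\ell_{ji}(b)}{\ell_{ij}(a)}\,\tilde a+\tilde b,\qquad m=m_{ij}(a,b). \label{eq:homog}
\end{equation}
By continuity this holds for all $a,b\in\Omega$. It shows that $m_{ij}(\cdot,b)$ is injective.

\emph{3) The factors are affine.} Suppose that $\ell_{ij}$ is not affine on the intersection $U$ of some line with $\Omega$. Then there are $a_1<a_2$ in $U$ and an affine function $\lambda$ which agrees with $\ell_{ij}$ at these two points but not everywhere between them. After changing the sign of $\lambda$ if necessary, the maximum of $\lambda/\ell_{ij}$ on $[a_1,a_2]$ is not attained at the ends. Its leftmost maximizer $a_0$ is a local maximum which is strict on one side.

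Apply $\lambda$ to \eqref{eq:homog} with $a,b\in U$. For fixed $b$, the value $(M\lambda)(m_{ij}(a,b))$ is an increasing affine function of $(\lambda/\ell_{ij})(a)$. Moreover $m_{ij}(\cdot,b):U\to U$ is continuous and injective. So for every $b\in U$ the point $m_{ij}(a_0,b)$ is a local maximum of $M\lambda$ on $U$ which is strict on one side. There are only countably many such maxima, since each is the leftmost or rightmost maximizer on an interval with rational ends. But $m_{ij}(a_0,\cdot)$ is continuous and not constant. This contradiction shows that $\ell_{ij}$ is affine. By symmetry, so is $\ell_{kj}$.

Applying $\ell_{ij}$ to \eqref{eq:homog} gives
\[
\ell_{jk}(b)\,(M\ell_{ij})(m)=\ell_{ji}(b)+\ell_{ij}(b).
\]
Hence $M\ell_{ij}$ is constant near every $b$, and so it is constant on $\Omega$. This is \eqref{eq:compat}. Together with the same relation for $k,j,i$ it yields
\[
(\alpha_{ijk}\alpha_{kji}-1)\,\ell_{ji}=\ell_{ij}+\alpha_{ijk}\ell_{kj}>0.
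\]
Thus $\ell_{ji}$ is affine too. All factors are positive on $S$, because the ratios are bounded away from $0$ and $\infty$.

\emph{4) The formula for $\gamma$.} Take a spanning tree and define weights $p_i$, up to a common factor, by \eqref{eq:ratios} on its edges. Let $\gamma^*=\sum_ip_ix^i/\sum_ip_i$. Consider merging a tree edge $\{i,j\}$. The vector $V=p_i\tilde x^i+p_j\tilde x^j$ is a positive multiple of $\tilde m_{ij}$, so we can scale the new weights such that $V$ is unchanged. If $k\neq i$ is a tree neighbor of $j$, then \eqref{eq:compat} and \eqref{eq:ratios} give
\[
\alpha_{ijk}\,p_j\ell_{jk}(x^j)=p_j\ell_{ij}(x^j)+p_i\ell_{ij}(x^i)=\ell_{ij}(V).
\]
Hence $p_k$ and all weights beyond $k$ are unchanged. The same holds on the side of $i$. So merging preserves $\sum_lp_l\tilde x^l$ and therefore $\gamma^*$. Periodic merging along the tree converges to consensus and preserves both continuous functions $\gamma$ and $\gamma^*$. Thus $\gamma=\gamma^*$, which proves necessity for paths.

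\emph{5) Other graphs.} If $\ell_{ij}$ and $\ell_{ji}$ are proportional for one edge, then \eqref{eq:compat} makes both factors of each adjacent edge proportional to them. All factors are then multiples of one function $\ell$, and step 4 gives \eqref{eq:proj}. It remains to find such an edge when $G$ is not a path.

If $j$ has at least three neighbors, \eqref{eq:compat} shows that any two of the functions $\ell_{jk}$ are proportional. Then $\ell_{ij}=\alpha_{ijk}\ell_{jk}-\ell_{ji}$ is proportional to $\ell_{ji}$. Otherwise $G$ is a cycle. Choose a factor $\ell_{jk}$ on an extreme ray of the pointed cone generated by all factors, and let $i$ be the other neighbor of $j$. By \eqref{eq:compat}, both $\ell_{ij}$ and $\ell_{ji}$ lie on this ray.

\emph{6) Sufficiency.} For a path take the given factors. For \eqref{eq:proj} take $\ell_{ij}=\ell/\pi_i$; then \eqref{eq:compat} holds and all spanning trees give the same weights. Let $f_{e,t}$ merge the edge $e=\{i,j\}$ with the ratio $r_{ij}(a,b)=\ell_{ji}(b)/\ell_{ij}(a)$. These are strict gossip maps, and they preserve $\gamma$ by the computation in step 4. Every fair schedule leads to consensus, and its value must be $\gamma(x(0))$.
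\end{IEEEproof}

\end{document}
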